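# Exact convergence rate of the Fitness Centrality iteration and its acceleration by a monotone Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fitness Centrality of a weighted, possibly directed graph is the fixed point of a nonlinear map $T$ with a regularization parameter $\delta>0$. Deniskin and Benzi bounded the error after $k$ iterations by a multiple of $(1-1/\kappa)^k$, where $\kappa=1+d_{\max}/\delta^2$ and $d_{\max}$ is the largest out-degree. We determine the exact rate and characterize the graphs on which it stays away from 1 as $\delta\to0$. For undirected graphs we also find the exponent with which it approaches 1. We then prove that Newton's method for $x=T(T(x))$, started from an explicit vector, at least squares the componentwise relative error at every step. Its error is therefore at most $(1-1/\kappa)^{2^k}$ on every graph. With a known M-matrix solver, this gives a randomized algorithm whose cost is almost linear in the size of the graph and polylogarithmic in $\kappa$ and the inverse accuracy.

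## 1 Introduction

Many centrality measures are defined by an equation, and their usefulness on large networks depends on how quickly it can be solved. Fitness Centrality [1] is a nonlinear example. It grew out of the Economic Fitness Complexity algorithm [2] and its regularized form [3]. For a graph with adjacency matrix $A$, it is computed by the iteration

$$x^{(k+1)}_i=\delta+\sum_{j=1}^n \frac{A_{ij}}{x^{(k)}_j},\qquad 1\le i\le n. \tag{1}$$

Deniskin and Benzi [4] proved that (1) converges to a unique fixed point $y$ from every positive vector, with rate at most $1-1/\kappa$. Their experiments show that this bound can be very pessimistic, and they ask which graphs give rapid convergence. They also observe large gains from Newton's method, but with only a local guarantee: far from $y$, their Newton step may leave the positive orthant.

The same equation occurs in other fields. The vector $\mathrm{i}/y$ solves the vector Dyson equation of random matrix theory at the spectral parameter $\mathrm{i}\delta$ [5, 6, 7]. Krüger and Renfrew [8] found the powers of $\delta$ that describe $y$ when $A$ is symmetric and has *support*, meaning that $A_{i\pi(i)}>0$ for all $i$ and some permutation $\pi$; see also [9]. For unweighted graphs, $\delta/x^{(k)}$ obeys the monomer–dimer tree recursion with activity $\delta^{-2}$. Its optimal worst-case decay rate, $1-\Theta(\kappa^{-1/2})$, is known from [10, 11]. For the related Sinkhorn–Knopp iteration, He [12] obtained global spectral bounds from componentwise mean inequalities.

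Monotone convergence of Newton's method for concave maps is classical [13, §13.3]. Quantitative versions for positive polynomial systems appear in [14, 15], with a quadratic phase whose onset depends on the system. Box-constrained Newton methods solve matrix scaling in nearly linear time when the scaling is well conditioned [16]. They minimize a convex potential, which for Fitness Centrality is available in the undirected case. A path-following method for the different problem of M-matrix scaling is given in [17].

In this paper we strengthen the main theorem of [4] in three ways.

1. **The exact rate.** For every graph, the error of (1) is bounded from the first step by the powers of one substochastic matrix $P$. The rate $\rho(P)$ is attained from suitable starting vectors. As a consequence, the worst-case rate of [11] extends to arbitrary weights, with prefactor 2.
2. **The rapidly convergent graphs.** We give a necessary and sufficient condition for $\rho(P)$ to stay away from 1 as $\delta\to0$, which answers the question of [4] in this asymptotic sense. For a fixed undirected graph, $1-\rho(P)$ has order $\delta^\alpha$ for an explicit combinatorial exponent $\alpha$. An undirected bipartite graph has $\alpha=0$ exactly when its maximum independent set is unique.
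3. **The exponent $2^k$ in place of $k$.** Newton's method for the two-step map, started from the vector with components $\delta+d_i/\delta$, where $d_i$ is the out-degree of $i$, has error at most $(1-1/\kappa)^{2^k}$. It needs no damping, line search or preliminary phase. We know of no earlier bound of this form, even for undirected graphs.

Section 2 fixes notation. Section 3 treats the iteration (1), and Section 4 its acceleration. Section 5 contains examples, including those showing sharpness, and Section 6 lists open questions.

## 2 Preliminaries

Products, quotients, powers, maxima and inequalities of vectors are componentwise. We write $\mathbb R^n_+$ for the vectors with positive components, $\mathbf 1$ for the vector of ones, and $D_x$ for the diagonal matrix with diagonal $x$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\rho(\cdot)$ is the spectral radius.

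### 2.1 Graph notions

A graph $G$ on $V=\{1,\dots,n\}$ is given by a nonnegative matrix $A\ne0$. Its edge set $E$ consists of the pairs $(i,j)$ with $A_{ij}>0$, and loops are allowed. It is *undirected* if $A=A^\top$. The out-degree vector is $d=A\mathbf 1$, with extreme components $d_{\min}$ and $d_{\max}$.

### 2.2 Fitness Centrality iteration

For $\delta>0$ and $x\in\mathbb R^n_+$, put

$$T(x)=\delta\mathbf 1+A(1/x),\qquad \kappa=1+d_{\max}/\delta^2,\qquad \bar x=T(\delta\mathbf 1)=\delta\mathbf 1+d/\delta .$$

The map $T$ reverses order, so $\delta\mathbf 1\le T^2(x)\le\bar x\le\kappa\delta\mathbf 1$. We start from the following result.

**Theorem 1** (Deniskin and Benzi [4]). *The map $T$ has a unique fixed point $y\in\mathbb R^n_+$, and (1) converges to it from every $x^{(0)}\in\mathbb R^n_+$. The rate is at most $1-1/\kappa$ from $x^{(2)}$ onwards. It is asymptotically at most $1-\delta/b_*$, where $0<a_*\le b_*$ solve $a_*=\delta+d_{\min}/b_*$ and $b_*=\delta+d_{\max}/a_*$.*

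When $d_{\min}<d_{\max}$, both bounds are $1-\Theta(\delta^2)$ as $\delta\to0$.

**Definition 1.** Let $P=D_y^{-1}AD_y^{-1}$, $\mu=\delta/y$ and $\rho_\delta=\rho(P)$. For $x\in\mathbb R^n_+$, the *error vector* and the *forward error* are

$$e(x)=\max(x/y,\;y/x)-\mathbf 1,\qquad \operatorname{err}(x)=\|(x-y)/y\|\le\|e(x)\|.$$

The matrix $P$ is the saturated self-energy operator of [6], and $-P$ is similar to the Jacobian of $T$ at $y$. Dividing $T(y)=y$ and $T(x)$ by $y$ gives

$$\mu+P\mathbf 1=\mathbf 1,\qquad T(x)/y=\mu+P(y/x). \tag{2}$$

Since $\mu\ge\mathbf 1/\kappa$, we have $\|P\|\le1-1/\kappa$.

## 3 Theoretical aspects of the convergence

We first reduce the nonlinear iteration to the powers of $P$. We then estimate these powers for fixed $\delta$, and finally let $\delta$ tend to zero.

### 3.1 Componentwise bounds of the iteration

The first bound uses the inequality between harmonic and arithmetic means, as in He's analysis of Sinkhorn–Knopp [12].

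**Proposition 2.** *For every $x^{(0)}\in\mathbb R^n_+$ and $k\ge0$, the iterates (1) satisfy $e(x^{(k)})\le P^ke(x^{(0)})$. If $x^{(0)}>y$ or $x^{(0)}<y$, there is $C>0$, independent of $k$, such that*

$$C^{-1}\|P^k\|\le\operatorname{err}(x^{(k)})\le C\|P^k\|.$$

*Proof.* By (2), $T(x)/y-\mathbf 1=P(y/x-\mathbf 1)\le Pe(x)$. The numbers $\mu_i,P_{i1},\dots,P_{in}$ sum to one, so convexity of $t\mapsto1/t$ gives $y/T(x)\le\mu+P(x/y)$. Thus

$$y/T(x)-\mathbf 1\le P(x/y-\mathbf 1)\le Pe(x).$$

Together these give $e(T(x))\le Pe(x)$, which proves the upper bounds.

If $x^{(0)}>y$ or $x^{(0)}<y$, then every iterate is either $\ge y$ or $\le y$, because $T$ reverses order. With $w_k=|x^{(k)}-y|/y$, equation (2) therefore gives

$$w_{k+1}=P\big(w_k\,y/x^{(k)}\big)\ge\frac{Pw_k}{1+\|e(x^{(k)})\|}.$$

The sum $\Sigma=\sum_k\|e(x^{(k)})\|$ is finite because $\|P\|<1$. Hence $w_k\ge\exp(-\Sigma)P^kw_0$. Since $w_0>0$ and $\|P^k\mathbf 1\|=\|P^k\|$, the lower bound follows. ∎

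### 3.2 Estimate of the rate

For $t\ge0$, define

$$s(t)=\frac{\delta+\sqrt{\delta^2+4t}}2,\qquad q(t)=1-\frac{\delta}{s(t)}=\frac{t}{s(t)^2}.$$

For unweighted graphs, $q$ is the decay rate of Sinclair, Srivastava, Štefankovič and Yin [11]. The idea of adapting a Hölder exponent to the parameters is also theirs. Proposition 2 lets us apply it to a fixed matrix with arbitrary weights.

**Proposition 3.** *We have $\|P^k\|\le2\,q(d_{\max})^k$ and $\rho_\delta\le q(\rho(A))$. If $G$ is strongly connected, equality holds in the second bound exactly when all out-degrees are equal.*

*Proof.* Let $t>0$ and $u>0$ satisfy $Au\le tu$. Put $\theta=\delta/\sqrt{\delta^2+4t}$ and $v=(uy)^\theta$. By Hölder's inequality,

$$(Pv)_i\le\Big(\sum_jP_{ij}\Big)^{1-\theta}\Big(\sum_jP_{ij}u_jy_j\Big)^{\theta}\le(1-\mu_i)^{1-\theta}\Big(\frac{t\mu_i^2}{\delta^2}\Big)^{\theta}v_i .$$

As a function of $\mu_i\in[0,1]$, the coefficient of $v_i$ has its unique maximum at $2\theta/(1+\theta)=\delta/s(t)$, where it equals $q(t)$. Thus $Pv\le q(t)v$, with strict inequality in each row where $y_i\ne s(t)$.

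Take $u=\mathbf 1$ and $t=d_{\max}$. Since $\delta\le y_i\le\kappa\delta$, we obtain $\|P^k\|\le\kappa^\theta q(t)^k$. With $r=t/\delta^2$ we have $\ln\kappa=\ln(1+r)\le\sqrt r$ and $\theta\le1/(2\sqrt r)$. Hence $\kappa^\theta\le\exp(1/2)<2$.

For $t>\rho(A)$, take $u=(tI-A)^{-1}\mathbf 1$. This gives $\rho_\delta\le q(t)$, and we let $t\downarrow\rho(A)$.

If $G$ is strongly connected, take $t=\rho(A)$ and the Perron vector $u$. Multiplying $Pv\le q(t)v$ by the positive left Perron vector of $P$ shows that $\rho_\delta=q(t)$ forces $y=s(t)\mathbf 1$, and hence $d=t\mathbf 1$. Conversely, $d=t\mathbf 1$ gives $y=s(t)\mathbf 1$ and $P=A/s(t)^2$, so $\rho_\delta=q(t)$. ∎

These bounds are never worse in rate than those of Theorem 1. Indeed $b_*\ge\delta+d_{\max}/b_*$, so $b_*\ge s(d_{\max})$ and $q(d_{\max})\le1-\delta/b_*$. Moreover $1-q(d_{\max})\ge1/(1+\sqrt\kappa)$.

### 3.3 Limit of small $\delta$ for general graphs

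**Definition 2.** The graph $G$ is *fast* if $\sup_{\delta>0}\rho_\delta<1$.

**Definition 3.** A *kernel* is a set $K\subseteq V$ that spans no edge or loop, and such that every vertex of $H=V\setminus K$ has an edge into $K$. For a positive vector $\xi$ indexed by $K$, put

$$g_K(\xi)_i=\sum_{j\in H}\frac{A_{ij}}{\sum_{l\in K}A_{jl}/\xi_l},\qquad i\in K.$$

**Theorem 4.** *A graph is fast if and only if it has a kernel $K$ and a positive vector $\xi$ with $g_K(\xi)<\xi$. In that case $\sup_{\delta>0}\|P^2\|<1$. Otherwise $\rho_\delta\to1$ as $\delta\to0$.*

*Proof.* Suppose $K$ and $\xi$ exist. Since $g_K$ is homogeneous of degree one, we may scale $\xi$ so that $\mathbf 1+g_K(\xi)\le\xi$. If $x_i\le\delta\xi_i$ on $K$, then $T(x)_j\ge\delta^{-1}\sum_{l\in K}A_{jl}/\xi_l$ on $H$. Hence

$$T^2(x)_i\le\delta\big(1+g_K(\xi)_i\big)\le\delta\xi_i\qquad(i\in K).$$

Iterating from $\delta\mathbf 1$ shows that $y_i\le\delta\xi_i$ on $K$, that is, $\mu_i\ge1/\xi_i$.

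Let $\delta\le1$. For $j\in H$, choose $l\in K$ with $A_{jl}>0$. Since $y_j\le\kappa\delta$, we have $P_{jl}\ge A_{jl}/((1+d_{\max})\xi_l)$. Thus all components of $\mu+P\mu$ are bounded below by a positive constant independent of $\delta$. As $P^2\mathbf 1=\mathbf 1-\mu-P\mu$, this keeps $\|P^2\|$ away from 1. For $\delta\ge1$, the bound $\|P\|\le1-1/\kappa$ suffices.

Conversely, suppose that $\rho_\delta$ stays away from 1 along a sequence $\delta\to0$. Pass to a subsequence on which $\mu\to\mu^*$. Then $\delta y=\delta^2\mathbf 1+A\mu\to A\mu^*$. Put

$$K=\{i:\mu^*_i>0\},\qquad H=\{i:(A\mu^*)_i>0\},\qquad R=V\setminus(K\cup H).$$

The set $H$ consists of the vertices with an edge into $K$. It is disjoint from $K$, since $y_i\to0$ on $K$ and $y_i\to\infty$ on $H$.

Let $i\in R$. Then $\mu_i\to0$ and $P_{ij}=0$ for $j\in K$, while $P_{ij}=A_{ij}\mu_i/(\delta y_j)\to0$ for $j\in H$. By (2), all row sums of the principal submatrix of $P$ on $R$ tend to 1. If $R$ were nonempty, this would force $\rho_\delta\to1$. Hence $R$ is empty and $K$ is a kernel.

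Finally, for $i\in K$ we have $1/\mu_i=1+\sum_{j\in H}A_{ij}/(\delta y_j)$. In the limit, the vector $\xi=1/\mu^*$ on $K$ satisfies $\xi=\mathbf 1+g_K(\xi)>g_K(\xi)$. ∎

### 3.4 Limit of small $\delta$ for undirected graphs

In this subsection $A=A^\top$, and edges are unordered pairs. We write $f\asymp g$ if $f/g$ lies between two positive constants, which may depend on $A$, for all small $\delta$.

**Definition 4.** A *fractional vertex cover* is a vector $c\in\mathbb R^n$ whose *slacks*

$$\sigma_i(c)=c_i\quad(i\in V),\qquad \sigma_{\{i,j\}}(c)=c_i+c_j-1\quad(A_{ij}>0)$$

are all nonnegative. It is *minimum* if it minimizes $\sum_ic_i$. A minimum cover is *balanced* if its list of slacks, sorted increasingly, is lexicographically largest among minimum covers.

This lexicographic rule is familiar from the nucleolus and from balanced outcomes in network bargaining [18]. For matrices with support, the orders of $y$ and of the entries of $P$ were obtained in another form in [8]. Such graphs are never fast. The argument below covers all undirected graphs.

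**Theorem 5.** *An undirected graph has a unique balanced cover $c$. Put*

$$\alpha=2\max_{\emptyset\ne S\subseteq V}\ \min\Big(\{c_i:i\in S\}\cup\{c_i+c_j-1:\ i\in S,\ j\notin S,\ A_{ij}>0\}\Big). \tag{3}$$

*Then $0\le\alpha\le1$, and as $\delta\to0$,*

$$y_i\asymp\delta^{1-2c_i},\qquad 1-\rho_\delta\asymp\delta^\alpha .$$

*Moreover, $\alpha=0$ if and only if the minimum fractional vertex cover is unique and has components in $\{0,1\}$.*

*Proof.* By uniqueness of the fixed point, each $\mu_i$ is a positive semialgebraic function of $\delta$. Such a function has a Puiseux expansion at $0^+$ [19, §3.3]. Hence $\mu_i=(a_i+o(1))\delta^{2c_i}$ with $a_i>0$ and $c_i$ rational. We show that this vector $c$ is the unique balanced cover.

Put $p_i=\mu_i$ for vertices, $p_{\{i,j\}}=P_{ij}$ for edges with $i\ne j$, and $p_{\{i,i\}}=P_{ii}/2$ for loops. Since $P_{ij}=A_{ij}\mu_i\mu_j/\delta^2$, every vertex or edge $f$ satisfies

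$$p_f=(a_f+o(1))\,\delta^{2\sigma_f(c)},\qquad a_f>0 .$$

As $p_f\le1$, the vector $c$ is a cover. Let $c'$ be another cover. Multiply row $i$ of $\mu+P\mathbf 1=\mathbf 1$ by $c_i'-c_i$, sum over $i$, and use symmetry to get

$$\sum_fp_f\big(\sigma_f(c')-\sigma_f(c)\big)=\sum_ic_i'-\sum_ic_i. \tag{4}$$

As $\delta\to0$, the left side tends to $\sum_{f:\sigma_f(c)=0}a_f\sigma_f(c')\ge0$. Therefore $c$ is minimum, and every slack that vanishes at $c$ vanishes at every minimum cover.

Now let $c'\ne c$ be minimum. Let $\tau$ be the least value of $\sigma_f(c)$ among those $f$ with $\sigma_f(c')\ne\sigma_f(c)$. Divide (4) by $\delta^{2\tau}$ and let $\delta\to0$. We obtain a vanishing combination, with positive coefficients, of nonzero differences $\sigma_f(c')-\tau$ with $\sigma_f(c)=\tau$. One of these differences is negative. So in passing from $c$ to $c'$, the slacks below $\tau$ keep their values and at least one more falls below $\tau$. The sorted list of $c'$ is thus lexicographically smaller, and $c$ is the unique balanced cover.

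Next, $1-\rho_\delta$ is the minimum over Euclidean unit vectors of

$$v^\top(I-P)v=\sum_i\mu_iv_i^2+\sum_{i<j}P_{ij}(v_i-v_j)^2 ,$$

and it is attained at some $v\ge0$. Testing with the normalized indicator of a maximizing set in (3) gives $1-\rho_\delta=O(\delta^\alpha)$.

For the reverse bound, sort the numbers $0,v_1,\dots,v_n$. The largest is at least $n^{-1/2}$, so two consecutive numbers differ by at least $n^{-3/2}$. Let $S$ be the set of vertices above this gap. One of the slacks listed for $S$ in (3), say $\sigma_f(c)$, is at most $\alpha/2$. The corresponding term of the quadratic form is at least $n^{-3}p_f$, which is bounded below by a multiple of $\delta^\alpha$. Hence $1-\rho_\delta\asymp\delta^\alpha$, and Proposition 3 gives $\alpha\le1$.

Suppose $\alpha=0$. Apply (3) to a connected component $S$ of the graph on $V$ formed by the edges of slack zero. It must contain a vertex with $c_i=0$. All these slacks vanish at every minimum cover, so such a cover takes the values $0,1,0,\dots$ along paths in $S$ from that vertex. The minimum cover is therefore unique and has components in $\{0,1\}$.

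Conversely, suppose $c$ has components in $\{0,1\}$ and $\alpha>0$. For a maximizing set $S$, we have $c=1$ on $S$, and every edge meeting $S$ has slack 1. Subtracting $1/2$ on $S$ gives a smaller cover, a contradiction. ∎

For bipartite graphs, the minimum fractional covers form a polytope whose vertices are ordinary minimum vertex covers, by total unimodularity. Taking complements gives the following criterion.

**Corollary 6.** *An undirected bipartite graph, with arbitrary positive edge weights, is fast if and only if it has a unique maximum independent set.*

The next statement collects the results of this section.

**Theorem 7 (Main result for the standard iteration).** *Let $G$ be a weighted, possibly directed graph, let $\delta>0$, and let $x^{(0)}\in\mathbb R^n_+$.*

- *For all $k\ge0$, we have $e(x^{(k)})\le P^ke(x^{(0)})$ and $\operatorname{err}(x^{(k)})\le2\,q(d_{\max})^k\|e(x^{(0)})\|$.*
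- *We have $\limsup_k\operatorname{err}(x^{(k)})^{1/k}\le\rho_\delta\le q(\rho(A))$. The first inequality is an equality if $x^{(0)}>y$ or $x^{(0)}<y$. The second is an equality if all out-degrees are equal.*
- *As $\delta\to0$, the rate $\rho_\delta$ stays away from 1 if the kernel condition of Theorem 4 holds, and tends to 1 otherwise.*
- *If $G$ is undirected, then $1-\rho_\delta\asymp\delta^\alpha$, where $\alpha$ is given by (3) and does not depend on the weights.*

Since $\|e(x^{(2)})\|\le\kappa$, forward error $\varepsilon\in(0,1)$ is reached within $2+\lceil(1+\sqrt\kappa)\ln(2\kappa/\varepsilon)\rceil$ steps from any positive vector.

## 4 Convergence acceleration

On regular graphs the standard iteration has rate $1-\Theta(\kappa^{-1/2})$, so a better dependence on $\kappa$ requires a different method. After a short remark on averaging, we give one that needs only $O(\log\kappa)$ steps for a fixed accuracy.

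### 4.1 Two-term averaging

Each component of $e(x)$ is convex in $x$. Proposition 2 therefore gives

$$e\big(\tfrac12(x+T(x))\big)\le\tfrac12(I+P)\,e(x).$$

Thus every interleaving of standard steps with the averaged steps of [4] converges globally, at a rate of at most $(1+\rho_\delta)/2$.

### 4.2 Newton's method for the two-step map

In [4], Newton's method is applied to $x-T(x)$. We apply it to $x-F(x)$, where $F=T^2$ preserves order. For $x\in\mathbb R^n_+$ and $z=T(x)$, the Jacobian of $F$ is

$$J(x)=AD_z^{-2}AD_x^{-2}\ge0 .$$

Using $AD_x^{-2}x=z-\delta\mathbf 1$, the linearization of $F$ at $x$ becomes

$$L_x(w):=F(x)+J(x)(w-x)=\delta\mathbf 1+AD_z^{-2}\big(\delta\mathbf 1+AD_x^{-2}w\big). \tag{5}$$

**Lemma 8.** *For all $x,w\in\mathbb R^n_+$,*

$$L_x(w)\ge F(w)\qquad\text{and}\qquad L_x(x^2/y)\ge F(x)^2/y .$$

*Proof.* For positive vectors $u$ and $w$, the Cauchy–Schwarz inequality gives

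$$\Big(\delta+\sum_j\frac{A_{ij}}{u_j}\Big)^2\le\Big(\delta+\sum_j\frac{A_{ij}}{w_j}\Big)\Big(\delta+\sum_j\frac{A_{ij}w_j}{u_j^2}\Big),$$

that is,

$$T(u)^2\le T(w)\,T(u^2/w). \tag{6}$$

Formula (5) can be written as $L_x(w)=T\big(z^2/T(x^2/w)\big)$. By (6) with $u=x$, the argument of the outer $T$ is at most $T(w)$. Since $T$ reverses order, the first claim follows.

The same formula gives $L_x(x^2/y)=T(z^2/T(y))=T(z^2/y)$. By (6) with $u=z$ and $w=y$, this is at least $T(z)^2/y=F(x)^2/y$. ∎

**Definition 5.** A *supersolution* is a vector $x\in\mathbb R^n_+$ with $F(x)\le x$. Its *Newton step* and its *relative error* are

$$N(x)=x-(I-J(x))^{-1}(x-F(x)),\qquad \eta(x)=\max_i\frac{x_i-y_i}{x_i}.$$

A supersolution satisfies $x\ge F^k(x)\to y$. Hence $x\ge y$, $0\le\eta(x)<1$ and $\operatorname{err}(x)=\eta(x)/(1-\eta(x))$. The vector $\bar x$ is a supersolution, and $\eta(\bar x)\le1-1/\kappa$.

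The next proposition is the classical monotone Newton argument [13].

**Proposition 9.** *Let $x$ be a supersolution. Then $\rho(J(x))<1$, the vector $N(x)$ is a supersolution, and $y\le N(x)\le F(x)\le x$. Moreover, for $w\in\mathbb R^n$,*

$$L_x(w)\le w\quad\Longrightarrow\quad N(x)\le w. \tag{7}$$

*Proof.* By (5), $L_x(w)=b+J(x)w$ with $b\ge\delta\mathbf 1$. Hence $J(x)x=F(x)-b<x$, which gives $\rho(J(x))<1$ and $(I-J(x))^{-1}\ge0$. The vector $N(x)=(I-J(x))^{-1}b$ is the fixed point of $L_x$. It is positive, and (7) follows.

Since $L_x(F(x))\le L_x(x)=F(x)$, we get $N(x)\le F(x)$. Finally, Lemma 8 gives $F(N(x))\le L_x(N(x))=N(x)$. ∎

The quantitative step is to apply (7) to a quadratic function of $x$.

**Theorem 10 (Main result for Newton's method).** *For every weighted, possibly directed graph, every $\delta>0$ and every supersolution $x$,*

$$\eta(N(x))\le\eta(x)^2. \tag{8}$$

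*In particular, the iterates $x^{(k)}_{\mathrm{New}}=N^k(\bar x)$ decrease to $y$ and satisfy*

$$\max_i\frac{x^{(k)}_{\mathrm{New},i}-y_i}{x^{(k)}_{\mathrm{New},i}}\le\Big(1-\frac{\delta^2}{\delta^2+d_{\max}}\Big)^{2^k}\qquad(k\ge0).$$

*Forward error $\varepsilon\in(0,1)$ is reached within $\lceil\log_2\kappa+\log_2\ln(2/\varepsilon)\rceil$ steps.*

*Proof.* Let $M=\max_ix_i/y_i=1/(1-\eta(x))\ge1$, and put

$$w=\frac{2M\,x-x^2/y}{2M-1}.$$

This is an affine combination of $x$ and $x^2/y$, and $L_x$ is an affine map. Using $L_x(x)=F(x)$ and Lemma 8, we obtain

$$L_x(w)=\frac{2M\,F(x)-L_x(x^2/y)}{2M-1}\le\frac{2M\,F(x)-F(x)^2/y}{2M-1}.$$

The function $t\mapsto2Mt-t^2/y_i$ increases on $[0,My_i]$, where its maximum is $M^2y_i$. Since $F(x)_i\le x_i\le My_i$, it follows that

$$L_x(w)\le w\le\frac{M^2}{2M-1}\,y.$$

By (7) we have $N(x)\le w$, and therefore

$$\eta(N(x))\le1-\frac{2M-1}{M^2}=\Big(1-\frac1M\Big)^2=\eta(x)^2 .$$

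Induction from $\bar x$ gives the bound on the iterates, which is at most $\exp(-2^k/\kappa)$. Once this is at most $\varepsilon/2$, the forward error is at most $\varepsilon$. ∎

The theorem also provides a stopping criterion that certifies the error without knowledge of $y$.

**Corollary 11.** *Let $x$ be a supersolution and $\beta=\max_ix_i/N(x)_i-1$. Then*

$$(1-\beta^2)N(x)\le y\le N(x).$$

*Proof.* Write $\eta=\eta(x)$. By (8), $y\ge(1-\eta^2)N(x)\ge(1-\eta^2)x/(1+\beta)$. At an index with $y_i/x_i=1-\eta$, this gives $\eta\le\beta$. The claim follows from (8). ∎

### 4.3 Computational cost

The product $J(x)$ need not be formed. By (5), $N(x)$ is the block $u$ in the solution of

$$B\begin{pmatrix}u\\v\end{pmatrix}=\delta\begin{pmatrix}\mathbf 1\\\mathbf 1\end{pmatrix},\qquad B=\begin{pmatrix}I&-AD_z^{-2}\\-AD_x^{-2}&I\end{pmatrix}. \tag{9}$$

Let $x\le\bar x$ be a supersolution. Then $I-B\ge0$ and $\rho(I-B)^2=\rho(J(x))<1$. Thus $B$ is a nonsingular M-matrix with $2|E|$ nonzero off-diagonal entries. The solution satisfies $u\le x\le\kappa\delta\mathbf 1$ and $v\le z\le\kappa\delta\mathbf 1$, so $\|B^{-1}\|\le\kappa$. Also $\|B\|\le\kappa$.

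We use the solver of Ahmadinejad, Jambulapati, Saberi and Sidford [20, Theorems 2 and 5]. Let $B=I-C$, where $C\ge0$ and $\rho(C)<1$, and let $\Lambda$ bound $\|B\|$, $\|B^{-1}\|$ and $\|B^{-1}\|_1$. With high probability, their algorithm constructs an operator $Z$ such that $\mathbb E\|b-BZ(b)\|_2\le\zeta\|b\|_2$ for every $b$. Its cost is $\operatorname{nnz}(B)^{1+o(1)}$ times a polylogarithm of $\Lambda/\zeta$.

**Corollary 12.** *For every graph, $\delta>0$ and $\varepsilon\in(0,1)$, a randomized algorithm computes $x$ with $y\le x\le(1+\varepsilon)y$ in an expected number $(n+|E|)^{1+o(1)}\log^{O(1)}(2\kappa/\varepsilon)$ of arithmetic operations.*

*Proof.* Put $\gamma=\varepsilon/8$ and start from $\bar x$. At each step, find $\tilde u,\tilde v$ with

$$\delta\mathbf 1\le B\begin{pmatrix}\tilde u\\\tilde v\end{pmatrix}\le(1+\gamma)\delta\mathbf 1 .$$

To do so, call the solver with $b=(1+\gamma/2)\delta\mathbf 1$, $\Lambda=2n\kappa$ and $\zeta=\gamma/(16\sqrt{2n})$. By Markov's inequality, the call succeeds with probability bounded away from zero. The inequalities can be checked directly, and the call is repeated if they fail.

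Since $B^{-1}\ge0$, we have $N(x)\le\tilde u\le(1+\gamma)N(x)$. Eliminating $\tilde v$ from the lower inequalities gives $\tilde u\ge L_x(\tilde u)\ge F(\tilde u)$. Hence $x'=\min(x,\tilde u)$ is a supersolution, and we take it as the next iterate. By (8),

$$1-\eta(x')\ge\frac{1-\eta(x)^2}{1+\gamma}.$$

While $\eta\ge1/2$, the quantity $1-\eta$ grows by a factor of at least $4/3$ per step. Afterwards $\eta(x')\le\eta(x)/2+\gamma$. Thus $\eta\le\varepsilon/2$ after $O(\log(2\kappa/\varepsilon))$ steps. ∎

## 5 Examples

The following examples are worked out analytically; we report no numerical experiments.

**Size of the guarantees.** Take $\delta=10^{-2}$, $d_{\max}=10^3$ and $\varepsilon=10^{-10}$. The rate $1-1/\kappa$ of Theorem 1 guarantees this accuracy after about $3.9\cdot10^8$ standard steps. Theorem 7 lowers the count to about $1.3\cdot10^5$. Theorem 10 requires at most 28 solutions of (9), whatever the number of vertices.

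**Paths and the rank of $A$.** An undirected path on an odd number $n\ge3$ of vertices has a unique maximum independent set, so it is fast.

On a path with $2r$ vertices, minimum covers satisfy $c_{2j-1}+c_{2j}=1$. The $r+1$ slacks $c_1,\ c_3-c_1,\ \dots,\ 1-c_{2r-1}$ then sum to one. The balanced cover makes them equal, and (3) gives

$$1-\rho_\delta\asymp\delta^{2/(r+1)}.$$

It was suggested in [4] that low rank might explain rapid convergence. Rank alone does not decide it. The unweighted graph $K_{a,a}$ has rank 2 and $\alpha=1$, while an odd path has rank $n-1$ and $\alpha=0$.

**Directed cycles.** A directed cycle of odd length has no kernel, so it is never fast. For the two-cycle with $A_{12}=a$ and $A_{21}=b$, the two kernels give $g_K(\xi)=(a/b)\xi$ and $g_K(\xi)=(b/a)\xi$. This graph is fast exactly when $a\ne b$. In the directed case, therefore, the weights matter.

**Sharpness of (8).** In the two-cycle, take $\delta=1$, $a=t^3+t^2$ and $b=t^3$. The two components of $F$ decouple. For $x_1=t^2\omega$ we find

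$$\frac{F(x)_1-x_1}{t}=\frac1t+\frac{\omega(1-\omega)}{1+\omega/t}.$$

As $t\to\infty$, this converges to $\omega(1-\omega)$ together with its derivative, locally uniformly. Hence $y_1/t^2\to1$. For fixed $M>1$, the vector $x=(My_1,y_2)$ is a supersolution, and $N(x)_1/y_1\to M^2/(2M-1)$. So the right side of (8) cannot be reduced for any value of $\eta(x)\in(0,1)$.

**Necessity of the logarithmic term.** Suppose all out-degrees equal $\Delta\ge\delta^2$. The Newton iterates from $\bar x$ are constant vectors $t_k\mathbf 1$, with $\Delta/\delta\le t_0\le2\Delta/\delta$ and

$$t_{k+1}=\frac{(\delta t_k+\Delta)^2+\Delta t_k^2}{t_k(\delta t_k+2\Delta)}\ge\frac{t_k}4 .$$

Since $y_i\le2\sqrt\Delta$, reaching forward error 1 takes at least $\frac14\log_2(\Delta/\delta^2)-1$ steps. The order $\log\kappa$ in Theorem 10 is thus optimal for this iteration.

## 6 Conclusions and open questions

The standard Fitness Centrality iteration is governed from its first step by the matrix $P$, and Theorem 4 decides when its rate deteriorates as $\delta\to0$. Newton's method for the two-step map, started from $\bar x$, turns the bound $(1-1/\kappa)^k$ into $(1-1/\kappa)^{2^k}$ on every graph, at the price of one sparse M-matrix solve per step.

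Three questions remain.

- Theorems 4 and 5 concern a fixed graph as $\delta\to0$. How do their constants depend on the graph, and do they account for the rapid convergence seen in [4] on the trade network at $\delta=10^{-2}$?
- For directed graphs that are not fast, is there a formula like (3) for the order of $1-\rho_\delta$?
- The bounds of Section 4 assume exact arithmetic. How does the method behave in floating point, in comparison with the hybrid strategies of [4]?

## References

1. V. D. P. Servedio, A. Bellina, E. Calò, G. De Marzo, Fitness centrality: a non-linear centrality measure for complex networks, *J. Phys. Complexity* 6 (2025).
2. A. Tacchella, M. Cristelli, G. Caldarelli, A. Gabrielli, L. Pietronero, A new metrics for countries' fitness and products' complexity, *Sci. Rep.* 2 (2012), 723.
3. V. D. P. Servedio, P. Buttà, D. Mazzilli, A. Tacchella, L. Pietronero, A new and stable estimation method of country economic fitness and product complexity, *Entropy* 20 (2018), 783.
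4. N. Deniskin, M. Benzi, Convergence and acceleration of a nonlinear fixed-point iteration for computing the Fitness Centrality of general graphs, arXiv:2608.28634.
5. J. W. Helton, R. Rashidi Far, R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, *Int. Math. Res. Not.* (2007).
6. O. Ajanki, L. Erdős, T. Krüger, Quadratic vector equations on complex upper half-plane, arXiv:1506.05095.
7. J. Huang, Z. Su, R. Xu, Non-symmetric vector Dyson equations, arXiv:2607.16333.
8. T. Krüger, D. Renfrew, Singularity degree of structured random matrices, arXiv:2108.08811.
9. O. Kolupaiev, Anomalous singularity of the solution of the vector Dyson equation in the critical case, arXiv:2108.08684.
10. M. Bayati, D. Gamarnik, D. Katz, C. Nair, P. Tetali, Simple deterministic approximation algorithms for counting matchings, *STOC* 2007.
11. A. Sinclair, P. Srivastava, D. Štefankovič, Y. Yin, Spatial mixing and the connective constant: optimal bounds, arXiv:1410.2595.
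12. K. He, Global Sinkhorn convergence and spectral stability of matrix scaling, arXiv:2611.08963.
13. J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, SIAM, 2000.
14. J. Esparza, S. Kiefer, M. Luttenberger, Computing the least fixed point of positive polynomial systems, arXiv:1001.0340.
15. K. Etessami, A. Stewart, M. Yannakakis, Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars, *STOC* 2012.
16. M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu, Matrix scaling and balancing via box constrained Newton's method and interior point methods, *FOCS* 2017.
17. C.-H. Liu, A. Sidford, T.-W. Tu, Near-optimal parallel M-matrix scaling, arXiv:2610.22302.
18. J. Kleinberg, É. Tardos, Balanced outcomes in social exchange networks, *STOC* 2008.
19. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
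20. A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, arXiv:1810.02348.
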